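# A Spectral Criterion for Recovering Quadratic Equilibrium Problems from Their Resolvent Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Algorithms for split equilibrium problems are analyzed through the scalar residual $\|x-T_r^Fx\|$. We ask when these numbers, given for all $x$ and all $r>0$, distinguish the resolvents of a quadratic problem from those of every other monotone problem. For a nonnegative self-adjoint operator $G$ on a real Hilbert space, they do so if and only if no direct summand of $G$ is unitarily equivalent to multiplication by the variable on $L^2$ of an interval. When recovery fails, we identify exactly which components of the resolvent are lost, and we show that the competing operators are neither linear nor subdifferentials. For bounded, strongly positive $G$, the same criterion holds under finitely many linear constraints. We also characterize the monotone matrices that can be recovered and give an application to split minimization.

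**Keywords:** equilibrium problem; resolvent residual; maximal monotone operator; determination theorem; absolutely continuous spectrum

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $C\subseteq\mathcal H$ be nonempty, closed and convex, and let $F:C\times C\to\mathbb R$ be a monotone bifunction. The equilibrium problem of Blum and Oettli [1] asks for

$$z\in C\quad\text{with}\quad F(z,y)\ge0\quad\forall y\in C.$$

Its solution set $EP(F)$ is the fixed point set of each resolvent $T_r^F$, $r>0$. Given two bifunctions and a bounded linear operator $A$, the split equilibrium problem asks for $z\in EP(F_1)$ with $Az\in EP(F_2)$; see [2].

Song [3] solved this problem, together with a fixed point problem, by an inertial method whose central step is

$$y_n=T_{r_n}^{F_1}\big(u_n-\lambda_nA^*(I-T_{r_n}^{F_2})Au_n\big).$$

The convergence proof relies on the comparison [3, Lemma 8]

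$$\frac ab\|x-T_b^Fx\|\le\|x-T_a^Fx\|\le\|x-T_b^Fx\|,\qquad 0<a\le b. \tag{1}$$

The function in (1) records the length of every resolvent step and discards its direction. We ask whether the directions can be recovered when the underlying problem is quadratic, as it is in the numerical example of [3].

Questions of this kind have been studied for convex functions. Boulmezaoud, Cieutat and Daniilidis [4] showed that the norm of the gradient determines a $C^2$ convex function that is bounded below, up to a constant. Pérez-Aros, Salas and Vilches [5] removed the smoothness assumption. Vilches [6] obtained determination from the norm of the proximal mapping, and Daniilidis and Drusvyatskiy [7] proved a stability estimate.

These theorems compare a convex function with other convex functions. An equilibrium problem need not have a potential, and their conclusion can then fail: the plane rotations through $\pi/2$ and $-\pi/2$ have the same residuals. So they do not tell us whether even a quadratic function can be distinguished from all other monotone problems.

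Prompted by (1) and by [4–7], we settle this question and find that the answer depends on spectral type. Theorem 1 gives the criterion for every nonnegative self-adjoint operator. For instance, the Dirichlet Laplacian of a bounded open set is determined by its residuals, and the Laplacian of $\mathbb R^d$ is not. Theorem 2 treats bounded operators with finitely many linear constraints or piecewise quadratic penalties. There the criterion remains sufficient whenever a minimizer exists, and it is necessary when the operator is strongly positive. Theorem 3 covers all monotone matrices. We end with an application and explicit examples.

## 2. Preliminaries

Bifunctions are assumed to satisfy the usual conditions:

- (A1) $F(z,z)=0$;
- (A2) $F(z,y)+F(y,z)\le0$;
- (A3) $\limsup_{t\downarrow0}F(z+t(w-z),y)\le F(z,y)$;
- (A4) $F(z,\cdot)$ is convex and lower semicontinuous.

For a maximal monotone operator $M$ and $r>0$, put

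$$J_r^M=(I+rM)^{-1},\qquad Y_r^M=r^{-1}(I-J_r^M),\qquad \rho_M(r,x)=\|x-J_r^Mx\|.$$

**Lemma 1** ([8,9]). *Under (A1)–(A4), the operator defined on $C$ by*

$$M_Fz=\{v:\ F(z,y)\ge\langle v,y-z\rangle\ \ \forall y\in C\}$$

*is maximal monotone, and $T_r^F=J_r^{M_F}$.*

In particular, if $T:\mathcal H\to\mathcal H$ is monotone and Lipschitz, then $F(z,y)=\langle Tz,y-z\rangle$ satisfies (A1)–(A4). In this case $M_F=T+N_C$, where $N_C$ is the normal cone.

**Lemma 2** ([10]). *Let $M$ be maximal monotone.*

1. *$Y_r^M$ is everywhere defined, monotone and Lipschitz. Moreover, $v=Y_r^M(z+rv)$ if and only if $v\in Mz$.*
2. *If $B=Y_s^M$, then $Y_r^B=Y_{r+s}^M$.*
3. *$\|Y_r^Mx\|\to\operatorname{dist}(0,Mx)\in[0,\infty]$ as $r\downarrow0$.*
4. *$M+T$ is maximal monotone for every monotone Lipschitz $T:\mathcal H\to\mathcal H$.*
5. *If $B$ is bounded, linear and monotone, then $\ker B=\ker B^*$.*

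**Definition 1.** Two maximal monotone operators are *twins* if they have the same function $\rho$. An operator is *determined* if it has no twin other than itself.

By Lemma 2(1), a maximal monotone operator $M$ is a twin of $M_0$ if and only if

$$\|Y_r^{M_0}(z+rv)\|=\|v\|\qquad\text{whenever } v\in Mz,\ r>0. \tag{2}$$

For a linear maximal monotone operator $B$, $z\in\operatorname{dom}B$ and $v\in\mathcal H$, direct calculation gives

$$Y_r^B(z+rv)=v+(I+rB)^{-1}(Bz-v). \tag{3}$$

**Lemma 3** ([5]). *Let $f,g$ be proper, lower semicontinuous, convex and bounded below. If $\operatorname{dist}(0,\partial f(x))=\operatorname{dist}(0,\partial g(x))$ for all $x\in\mathcal H$, then $f$ and $g$ differ by a constant.*

**Definition 2.** Let $G\ge0$ be self-adjoint with spectral resolution $E$. A vector $e$ is a *Lebesgue vector* if its spectral measure $\|E(\cdot)e\|^2$ has the same null sets as Lebesgue measure restricted to some nonempty open interval $\Lambda\subseteq(0,\infty)$. We then call $\Lambda$ a *Lebesgue interval* of $G$. We write $\mathcal L(G)$ for the closed linear span of the Lebesgue vectors, with $\mathcal L(G)=\{0\}$ if there are none.

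If $[a,b]\subset\Lambda$, the spectral theorem identifies the cyclic subspace of $E([a,b])e$ with $L^2(a,b)$. This subspace reduces $G$, and $G$ acts on it as multiplication by $\lambda$. Conversely, any such summand supplies a Lebesgue interval.

**Lemma 4.** *If two bounded nonnegative self-adjoint operators differ by an operator of finite rank, they have the same Lebesgue intervals.*

**Proof.** By the Kato–Rosenblum theorem [11, Chapter X], self-adjoint operators on a complex Hilbert space whose difference is of trace class have unitarily equivalent absolutely continuous parts. It remains to check that complexification creates no new Lebesgue interval.

Let real vectors $e_1,e_2$ have spectral measures $\mu_1,\mu_2$. Then $e_1+ie_2$ has spectral measure $\mu_1+\mu_2$. Choose a $\mu_1$-null set $S$ carrying the singular part of $\mu_2$ with respect to $\mu_1$. The spectral measure of the real vector $e_1+E(S)e_2$ is equivalent to $\mu_1+\mu_2$. $\square$

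**Definition 3** ([12]). A function $\varphi:\mathbb R^m\to(-\infty,\infty]$ is *piecewise linear-quadratic* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Such a function is lower semicontinuous.

## 3. Main Results

Formulas (2) and (3) lead to the equation

$$\|v+(I+rB)^{-1}k\|=\|v\|\qquad\forall r>0. \tag{4}$$

We begin with two lemmas. The first restricts the solutions of (4), and the second constructs some.

**Lemma 5.** *Let $B\ge0$ be bounded and self-adjoint, and let $v,k$ satisfy (4). Let $k_0$ be the projection of $k$ onto $\ker B$. Then $\|v+k_0\|=\|v\|$ and $k-k_0\in\mathcal L(B)$.*

**Proof.** The first assertion follows on letting $r\to\infty$. Let $E$ be the spectral resolution of $B$, and define finite measures on $[0,\|B\|]$ by

$$\kappa(S)=\|E(S)k\|^2,\qquad \nu(S)=\langle v,E(S)k\rangle.$$

They satisfy

$$|\nu(S)|\le\|v\|\,\kappa(S)^{1/2}. \tag{5}$$

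Squaring (4) gives

$$\int\frac{2\,d\nu(\lambda)}{1+r\lambda}+\int\frac{d\kappa(\lambda)}{(1+r\lambda)^2}=0.$$

Expanding at $r=0$, we find $2\int\lambda^n\,d\nu+(n+1)\int\lambda^n\,d\kappa=0$ for all $n\ge0$. Hence

$$2\int p\,d\nu+\int(\lambda p)'\,d\kappa=0$$

for every polynomial $p$ and, by approximation, for every $p\in C^1$.

Take $p=\chi/\lambda$ with $\chi\in C_c^\infty(0,\infty)$. This shows that the distributional derivative of $\kappa$ on $(0,\infty)$ is $(2/\lambda)\nu$. Both measures vanish beyond $\|B\|$, so on $(0,\infty)$ we have

$$d\kappa=m(\lambda)\,d\lambda,\qquad m(\lambda)=-\int_{(\lambda,\infty)}\frac2s\,d\nu(s).$$

In particular, $\kappa$ has no atoms in $(0,\infty)$. By (5), neither does $\nu$, and so $m$ is continuous. Let $\Lambda_j$ be the component intervals of the open set $\{m>0\}$. Each $E(\Lambda_j)k$ is a Lebesgue vector, and $k-k_0=\sum_jE(\Lambda_j)k$. $\square$

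For $0<a<b$, put $h=b-a$. For $y\in L^2(a,b)$ and $c\in\mathbb R$, define

$$\mathcal Vy(\lambda)=\int_a^\lambda y(s)\,ds,\qquad c_0(y)=\max\{0,\mathcal Vy(b)\},\qquad \Phi(y,c)=\frac{(\mathcal Vy-c)_+}{\lambda}.$$

Since $\|\mathcal Vy\|_\infty\le\sqrt h\,\|y\|$, the functionals $c_0$ and $y\mapsto\max\mathcal Vy$ are $\sqrt h$-Lipschitz, and

$$\|\Phi(y,c)-\Phi(\tilde y,\tilde c)\|\le\frac{\sqrt h}{a}\Big(\sqrt h\,\|y-\tilde y\|+|c-\tilde c|\Big). \tag{6}$$

**Lemma 6.** *Let $B$ be multiplication by $\lambda$ on $L^2(a,b)$. If $c\ge c_0(y)$, then $k=\Phi(y,c)$ and $v=y-k$ satisfy (4).*

**Proof.** The function $k$ is absolutely continuous and vanishes at $a$ and $b$. Almost everywhere on $\{k>0\}$ we have $(\lambda k)'=y$, that is, $\lambda k'=v$. Thus $vk=\lambda kk'$ almost everywhere on $(a,b)$, and

$$\Big\|v+\frac{k}{1+r\lambda}\Big\|^2-\|v\|^2=\int_a^b\Big(\frac{2\lambda kk'}{1+r\lambda}+\frac{k^2}{(1+r\lambda)^2}\Big)d\lambda=\Big[\frac{\lambda k^2}{1+r\lambda}\Big]_a^b=0.\qquad\square$$

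**Theorem 1.** *Let $G\ge0$ be a self-adjoint operator on $\mathcal H$, not necessarily bounded.*

1. *We have*
$$\overline{\operatorname{span}}\,\{J_r^Mx-J_r^Gx:\ M\text{ a twin of }G,\ r>0,\ x\in\mathcal H\}=\mathcal L(G). \tag{7}$$
*In particular, $G$ is determined if and only if it has no Lebesgue interval.*
2. *If $G$ has a Lebesgue interval, then for every $\varepsilon>0$ there is a nonzero $\varepsilon$-Lipschitz map $K:\mathcal H\to\mathcal H$ such that $G-K$ is a twin of $G$.*
3. *If a twin of $G$ has a linear graph, or is the subdifferential of a proper lower semicontinuous convex function, then it equals $G$.*

Thus the residuals fix the function $(r,x)\mapsto\langle J_rx,e\rangle$ exactly when $e\perp\mathcal L(G)$.

**Proof.** *Step 1: the inclusion $\subseteq$ in (7).* Let $M$ be a twin, and fix $s>0$ and $x\in\mathcal H$. Put

$$B=Y_s^G,\qquad v=Y_s^Mx,\qquad k=Bx-v.$$

The operator $B$ is bounded, nonnegative and self-adjoint. It has the same Lebesgue vectors as $G$, because $\lambda\mapsto\lambda/(1+s\lambda)$ is a diffeomorphism of $(0,\infty)$ onto $(0,1/s)$.

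By Lemma 2(2), $Y_s^M$ is a twin of $B$. So (2) and (3) give (4), and Lemma 5 applies. Since $Bx\perp\ker B$, the vector $-k_0$ is the projection of $v$ onto $\ker B$. The equality $\|v+k_0\|=\|v\|$ therefore forces $k_0=0$. Hence

$$J_s^Mx-J_s^Gx=sk\in\mathcal L(G).$$

*Step 2: construction of twins.* Let $e$ be a Lebesgue vector with interval $\Lambda$. Choose $[a,b]\subset\Lambda$ with $2hb<a^2$. Identify the cyclic subspace $\mathcal S$ of $E([a,b])e$ with $L^2(a,b)$, and define

$$Kz=\Phi(y,c_0(y))\in\mathcal S,\qquad\text{where } y=GP_{\mathcal S}z.$$

By (6), $K$ is Lipschitz with constant $2hb/a<a$. This constant can be made arbitrarily small by shortening $[a,b]$.

The operator $M=G-K$ is the direct sum of $G|_{\mathcal S^\perp}$ and a strongly monotone Lipschitz map on $\mathcal S$. It is therefore maximal monotone. For $v=Mz$, formula (3) gives

$$Y_r^G(z+rv)=v+(I+rG)^{-1}Kz.$$

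Since $P_{\mathcal S}v=y-Kz$, Lemma 6 shows that this vector has norm $\|v\|$. By (2), $M$ is a twin of $G$.

*Step 3: the inclusion $\supseteq$ in (7).* Let $\chi\in C_c^\infty(a,b)$ be nonnegative, and define $z\in\mathcal S$ by $\lambda z=(\lambda(1+\lambda)\chi)'$. Then $Kz=(1+\lambda)\chi$. In particular $K\ne0$, which proves assertion 2. At $x=z+Mz$ we obtain

$$J_1^Mx-J_1^Gx=(I+G)^{-1}Kz=\chi.$$

These functions span a dense subspace of $\mathcal S$, so the left side of (7) contains $E([a,b])e$. Dividing $\Lambda$ into countably many admissible intervals shows that it contains $e$. This proves assertion 1.

*Step 4: subdifferential twins.* The operator $G$ is the subdifferential of $\frac12\|G^{1/2}\cdot\|^2$. A twin $\partial f$ has the same zeros as $G$, so $f$ attains its minimum. Lemmas 2(3) and 3 give $\partial f=G$.

*Step 5: linear twins.* Let the twin $M$ have a linear graph. Then $B=Y_1^G$ and $D=Y_1^M$ are bounded linear twins. Comparing the first two terms of $\|Y_r^Dx\|^2$ and $\|Y_r^Bx\|^2$ at $r=0$ gives

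$$\|Dx\|=\|Bx\|,\qquad\langle D^2x,Dx\rangle=\langle B^2x,Bx\rangle.$$

By the first identity and Lemma 2(5), $D=UB$ for an isometry $U$ of $(\ker B)^\perp$. The second identity becomes $\langle BUy,y\rangle=\langle By,y\rangle$ on that subspace.

Put $\theta(y)=\langle By,y\rangle$. Then

$$\theta(Uy)-\theta(y)=\theta(Uy-y)\ge0.$$

Applying this to $U^ny$ and to the iterates of $Uy-y$, we get

$$\theta(U^{n+1}y)-\theta(U^ny)=\theta\big(U^n(Uy-y)\big)\ge\theta(Uy-y).$$

The sequence $\theta(U^ny)$ is bounded, so $\theta(Uy-y)=0$. As $Uy-y\perp\ker B$, it follows that $Uy=y$. Thus $D=B$ and $M=G$. $\square$

**Corollary 1.** *A bounded normal monotone operator is determined if and only if it is self-adjoint and has no Lebesgue interval.*

**Proof.** If $B$ is normal, so is $Y_r^B$, and $Y_r^{B^*}=(Y_r^B)^*$. Hence $B^*$ is a twin of $B$. Now apply Theorem 1. $\square$

We next allow constraints and nonsmooth terms.

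**Theorem 2.** *Let $G\ge0$ be bounded and self-adjoint, let $L:\mathcal H\to\mathbb R^m$ be bounded and linear, and let $\varphi$ be convex and piecewise linear-quadratic. Suppose that*

$$\psi(x)=\tfrac12\langle Gx,x\rangle+\varphi(Lx)$$

*is proper and has a minimizer.*

1. *If $G$ has no Lebesgue interval, then $\partial\psi$ is determined.*
2. *If $G$ has a Lebesgue interval and $G\ge\mu I$ for some $\mu>0$, then $\partial\psi$ has a twin $\partial\psi-K\ne\partial\psi$, where $K:\mathcal H\to\mathcal H$ is $\mu$-Lipschitz.*

**Proof.** By restricting $\varphi$ to the range of $L$, we may assume that $L$ is onto. Take the relative interiors of all faces of the polyhedra in Definition 3, and pull them back by $L$. This covers $\operatorname{dom}\psi$ by finitely many convex sets $U_j$. Each $U_j$ is relatively open in a closed affine subspace $X_j=x_j+V_j$ of finite codimension, where $x_j\perp V_j$.

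On $U_j$, the function $\psi$ agrees with a convex quadratic function $\psi_j$ on $X_j$. Extend $\psi_j$ by $+\infty$ off $X_j$. With $P_j$ the projection onto $V_j$, we have

$$\partial\psi_j(z)=G_jP_jz+g_j+V_j^\perp\qquad(z\in X_j), \tag{8}$$

where $g_j\in V_j$ and $G_j\ge0$ is self-adjoint on $V_j$. The operator $G_j\oplus0$ differs from $G$ by an operator of finite rank. By Lemma 4, $G_j$ and $G$ have the same Lebesgue intervals.

*Proof of 1.* Let $M$ be a twin of $\partial\psi$, and let $v\in Mz$. For some $j$, the set

$$R=\{r>0:\ J_r^{\partial\psi}(z+rv)\in U_j\}$$

is both uncountable and unbounded. Indeed, on each interval $(n,n+1)$ some index occurs uncountably often, and one index does so for infinitely many $n$.

For $r\in R$, the point $J_r^{\partial\psi}(z+rv)$ is a local, hence global, minimizer of $\psi_j+\frac1{2r}\|\cdot-z-rv\|^2$. Using (8), we obtain

$$Y_r^{\partial\psi}(z+rv)=v+\frac dr+(I+rG_j)^{-1}k\qquad(r\in R), \tag{9}$$

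where $d=(I-P_j)z-x_j$ and $k=G_jP_jz+g_j-P_jv$.

The squared norm of the right side is real analytic on $(0,\infty)$ and equals $\|v\|^2$ on $R$. It is therefore constant. Letting $r\downarrow0$ gives $d=0$. Lemma 5, applied in $V_j$ to $P_jv$ and $k$, now gives $k\in\ker G_j$.

Put $w=v+k$. Then $\|w\|=\|w-k\|$, so $2\langle k,w\rangle=\|k\|^2$. By (9), $w\in\partial\psi(z-rk)$ for all $r\in R$. If $p$ minimizes $\psi$, monotonicity yields

$$0\le\langle z-rk-p,w\rangle=\langle z-p,w\rangle-\frac r2\|k\|^2\qquad(r\in R).$$

Since $R$ is unbounded, $k=0$ and $v\in\partial\psi(z)$. Thus $M\subseteq\partial\psi$, and maximality gives equality.

*Proof of 2.* Choose $j$ such that $X_j$ is the affine hull of $\operatorname{dom}\psi$. Then $\partial\psi=\partial\psi_j$ on $U_j$. Take a reducing subspace $\mathcal S\cong L^2(a,b)$ of $G_j$ as before, with

$$3hb\le a\mu,\qquad hb\le a^2.$$

For $z\in\mathcal H$, put $y(z)=P_{\mathcal S}(G_jP_jz+g_j)$. This map is $b$-Lipschitz. The set $y(U_j)$ is open in $\mathcal S$, because $G_j$ is invertible on $\mathcal S$. Hence there is $z_0\in U_j$ such that $y(z_0)$ equals $1$ near $a$ and $-1$ near $b$. For this point,

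$$\max\mathcal Vy(z_0)>c_0(y(z_0)).$$

Choose $\eta>0$ such that $U_j$ contains every point of $X_j$ within distance $2\eta$ of $z_0$. Define

$$c(z)=\max\Big\{c_0(y(z)),\ \max\mathcal Vy(z)+b\sqrt h\,\big(\|z-z_0\|-\eta\big)\Big\},\qquad Kz=\Phi(y(z),c(z)).$$

By (6), $K$ is Lipschitz with constant $3hb/a\le\mu$. The definition also gives

$$Kz_0\ne0,\qquad \|Kz\|\le hb\eta/a,\qquad Kz=0\ \text{ if }\|z-z_0\|\ge\eta.$$

Since $\psi-\frac\mu2\|\cdot\|^2$ is convex, Lemma 2(4) shows that

$$M=\partial\psi-K=(\partial\psi-\mu I)+(\mu I-K)$$

is maximal monotone.

Let $v\in Mz$ and $k=Kz$. If $k=0$, then (2) is immediate. Otherwise $\|z-z_0\|<\eta$, and we put $\delta=(I+rG_j)^{-1}k$. Since $\|r\delta\|\le\|k\|/a\le\eta$, both $z$ and $z-r\delta$ belong to $U_j$. From $v+k\in\partial\psi(z)$ and (8) we get

$$v+\delta=v+k-rG_j\delta\in\partial\psi(z-r\delta).$$

Hence $Y_r^{\partial\psi}(z+rv)=v+\delta$. As $P_{\mathcal S}v=y(z)-k$, this vector has norm $\|v\|$ by Lemma 6. So $M$ is a twin. It differs from $\partial\psi$ because $\delta\ne0$ when $z=z_0$. $\square$

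In finite dimensions we can also drop symmetry. A *rotation plane* of a matrix is an invariant two-dimensional subspace on which it acts, after an isometric identification with $\mathbb C$, as multiplication by a nonreal number.

**Theorem 3.** *A monotone $n\times n$ matrix $B$ is determined if and only if it has no rotation plane. If it has none, a maximal monotone operator whose residuals agree with those of $B$ for all $x$ and for $2n$ distinct values of $r$ equals $B$.*

**Proof.** Suppose that $B$ has no rotation plane and that the residuals of $M$ and $B$ agree at $2n$ values of $r$. Let $v\in Mz$, and put $k=Bz-v$ and $u(r)=(I+rB)^{-1}k$. By (3),

$$2v^{\mathsf T}u(r)+u(r)^{\mathsf T}u(r)=0 \tag{10}$$

at these values. After multiplication by $\det(I+rB)^2$, the left side is a polynomial of degree at most $2n-1$. So (10) is an identity of rational functions.

Suppose that $u$ has a pole of order $\ell$ at $r_0\in\mathbb C$, with leading coefficient $\xi\ne0$. Then $(I+r_0B)\xi=0$, and the terms of order $2\ell$ in (10) give $\xi^{\mathsf T}\xi=0$. If $r_0$ were real, $\xi$ would be real, which is impossible. Thus $\xi$ is an eigenvector for a nonreal eigenvalue, and its real and imaginary parts are orthogonal and of equal length. They span a rotation plane, a contradiction.

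Hence $u$ is a polynomial. It is bounded for $r>0$, so it is constant and $Bk=0$. By Lemma 2(5), $\langle v,k\rangle=-\|k\|^2$, and (10) gives $k=0$. Therefore $M\subseteq B$, and so $M=B$.

Conversely, let $B$ act on a plane $V\cong\mathbb C$ as multiplication by $1/\sigma$, where $\sigma\notin\mathbb R$. Define

$$M^{-1}=B^{-1}+(\bar\sigma-\sigma)P_V.$$

The added operator is skew, so $M$ is maximal monotone. If $v\in Mz$, then $z=z_0+(\bar\sigma-\sigma)P_Vv$ with $Bz_0=v$. Put $\delta=\frac{\bar\sigma-\sigma}{\sigma+r}P_Vv$. Then

$$B(z_0+\sigma\delta)=v+\delta,\qquad z_0+\sigma\delta+r(v+\delta)=z+rv.$$

So $Y_r^B(z+rv)=v+\delta$. This vector is obtained from $v$ by multiplying its $V$-component by $(\bar\sigma+r)/(\sigma+r)$, a number of modulus one different from $1$. By (2), $M$ is a twin other than $B$. $\square$

**Remark 1.** These results relate to earlier work as follows.

- In [4–7] the competitor is assumed to be a convex function. Theorems 1 and 2 admit every maximal monotone competitor. For quadratic functions, Theorem 1 says exactly when that assumption can be dropped if the full residual function is known.
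- The integration by parts in Lemma 6 is a truncated form of the one showing that the identity minus Hardy's averaging operator is an isometry of $L^2(0,\infty)$; see Brown, Halmos and Shields [13].
- Lemma 5 is reminiscent of the Putnam–Kato theorem, which derives absolute continuity from a positive commutator, and Step 5 is related to the Kleinecke–Shirokov theorem; see [14] for this circle of ideas. Neither theorem is used here.

## 4. Application to Split Minimization Problems

The split minimization problem in [3, Section 4] asks for a minimizer $z$ of $\psi_1$ on $C$ such that $Az$ minimizes $\psi_2$ on $Q$. It is treated there through the bifunctions

$$F_\psi(z,y)=\langle\nabla\psi(z),y-z\rangle.$$

We call a set *polyhedral* if it is an intersection of finitely many closed half-spaces. The whole space is included.

**Theorem 4.** *Let $C$ be polyhedral, let $G\ge0$ be bounded and self-adjoint, and suppose that $\psi(x)=\frac12\langle Gx,x\rangle-\langle g,x\rangle$ attains its minimum on $C$.*

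1. *Suppose that $G$ has no Lebesgue interval. If a bifunction $F$ satisfies (A1)–(A4) and*
$$\|x-T_r^Fx\|=\|x-T_r^{F_\psi}x\|\qquad\forall x\in\mathcal H,\ r>0, \tag{11}$$
*then $T_r^F=T_r^{F_\psi}$ for all $r>0$.*
2. *Suppose that $G$ has a Lebesgue interval, and that either $C=\mathcal H$ or $G\ge\mu I$ for some $\mu>0$. Then some bifunction $F$ on $C$ satisfies (A1)–(A4) and (11), although $T_r^F\ne T_r^{F_\psi}$ for every $r>0$.*

**Proof.** The operator $M_{F_\psi}=\nabla\psi+N_C$ is the subdifferential of $\psi$ plus the indicator function of $C$. The linear term and the indicator together have the form $\varphi\circ L$. So assertion 1 follows from Lemma 1 and Theorem 2(1).

For assertion 2, if $C=\mathcal H$, translate a minimizer to the origin and take $K$ from Theorem 1(2). Otherwise take $K$ from Theorem 2(2). In both cases $\nabla\psi-K$ is monotone and Lipschitz, and

$$F(z,y)=\langle\nabla\psi(z)-Kz,\,y-z\rangle$$

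has the required properties. $\square$

If both parts of a split minimization problem satisfy assertion 1, then any split equilibrium problem with the same $A$ and the same two residual functions produces the same iterates in Algorithm 3 of [3], all other data being equal.

The forward operator $A^*(I-P_Q)A$ of [3] is also covered when $Q=\{q\}$. It is then the gradient of $\frac12\|Ax-q\|^2$. Provided a least squares solution exists, this operator is determined exactly when $A^*A$ has no Lebesgue interval. In particular, it is determined whenever $A$ is compact.

## 5. Examples

All calculations in this section are exact.

**Example 1.** The Dirichlet Laplacian $-\Delta$ of a bounded open set has pure point spectrum, so it is determined.

For $G=-\Delta$ on $L^2(\mathbb R^d)$, the translates of a Gaussian are Lebesgue vectors and span a dense subspace. Thus $\mathcal L(G)=\mathcal H$, and no nonzero linear component of the resolvent is fixed by the residuals. The same holds for $G=A^*A$ when $A$ is convolution with a Gaussian.

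Absolute continuity alone does not prevent recovery. If $S\subset[1,2]$ is a Cantor set of positive measure, then multiplication by $\lambda$ on $L^2(S)$ is purely absolutely continuous. Its spectrum contains no interval, so it is determined.

**Example 2.** On $L^2(3,4)$, let $Gz=\lambda z$ and

$$(Mz)(\lambda)=\lambda z(\lambda)-\frac1\lambda\Big(\int_3^\lambda sz(s)\,ds-\Big(\int_3^4sz(s)\,ds\Big)_+\Big)_+.$$

This is the twin $G-K$ of Step 2, and it is $\frac13$-strongly monotone. Fix $r>0$, take $z$ as in Table 1, and put $x=z+rMz$.

**Table 1.** Two different resolvent steps of equal length.

| Function | On $(3,\frac72)$ | On $(\frac72,4)$ | Squared norm |
|---|---|---|---|
| $z$ | $1/\lambda$ | $-1/\lambda$ | $\frac1{12}$ |
| $Y_r^Mx=Mz$ | $3/\lambda$ | $-4/\lambda$ | $\frac37+\frac47=1$ |
| $Y_r^Gx$ | $\frac{1+3r}{1+r\lambda}$ | $-\frac{1+4r}{1+r\lambda}$ | $\frac{1+3r}{2+7r}+\frac{1+4r}{2+7r}=1$ |

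**Example 3.** Positive definite symmetric matrices are determined, but the recovery is not stable uniformly in the dimension.

In Example 2, let $P_n$ be the projection onto the step functions on $n$ equal cells. On that subspace put $G_n=P_nG$ and $M_n=P_nM$. Both are $\frac13$-strongly monotone, and $G_n$ is diagonal with spectrum in $[3,4]$.

Lemma 6 gives $\|Mz\|=\|Gz\|$ on letting $r\downarrow0$, and its proof gives $\|(Kz)'\|\le\frac13\|Mz\|\le\frac43\|z\|$. For a step function $z$, Poincaré's inequality on each cell yields

$$\|Gz-G_nz\|\le\frac{\|z\|}{2n},\qquad\|Mz-M_nz\|\le\Big(\frac12+\frac4{3\pi}\Big)\frac{\|z\|}n\le\frac{\|z\|}n.$$

If $z=J_r^{M_n}x$, then $\|z\|\le\|x\|/(1+r/3)$ and $z=J_r^M(x+r(Mz-M_nz))$. The same holds for $G_n$ and $G$. Since resolvents are nonexpansive and $\rho_M=\rho_G$,

$$|\rho_{M_n}(r,x)-\rho_{G_n}(r,x)|\le\frac{2\min\{r,3\}}n\,\|x\|.$$

Nevertheless, for the function $z$ of Table 1, $(G_n-M_n)P_nz\to Kz\ne0$.

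**Example 4.** A twin of a bounded, strongly positive operator can fail to be either strongly monotone or inverse strongly monotone.

Let $b=e^2$, and let $G$ be multiplication by $1/t$ on $L^2(1,b)$. Put

$$W_v=\mathcal Vv-\min\{0,\mathcal Vv(b)\},\qquad k_v=(-W_v)_+,\qquad Nv=tv+k_v.$$

Each $W_v$ is nonnegative at both endpoints and vanishes at one of them. Hence $D=W_v-W_{\tilde v}$ has a zero. The argument for Opial's inequality [15] gives

$$|\langle k_v-k_{\tilde v},v-\tilde v\rangle|\le\int|DD'|\le\frac12\Big(\int|D'|\Big)^2\le\frac{\log b}2\int t\,(v-\tilde v)^2\,dt.$$

Since $\log b=2$, the Lipschitz map $N$ is monotone, and $M=N^{-1}$ is maximal monotone. Also $k_vk_v'=-k_vv$, so

$$\|Y_r^G(Nv+rv)\|^2-\|v\|^2=\Big\|v+\frac{k_v}{t+r}\Big\|^2-\|v\|^2=-\Big[\frac{k_v^2}{t+r}\Big]_1^b=0.$$

Thus $M$ is a twin of $G$.

Now take $\chi=(t-1)(b-t)$, $\tilde v_n=-n\chi'$ and $v_n=\tilde v_n+1/t$. Then

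$$Nv_n-N\tilde v_n=1-\min\{n\chi,\log t\}\longrightarrow1-\log t\quad\text{in }L^2(1,b).$$

This limit is nonzero and orthogonal to $v_n-\tilde v_n=1/t$. So neither $M$ nor $M^{-1}$ is strongly monotone.

## 6. Conclusions

The residuals compared in (1) determine a nonnegative self-adjoint operator among all maximal monotone operators exactly when it has no Lebesgue interval. In general, the lost components of its resolvent span $\mathcal L(G)$. For bounded, strongly positive operators, the criterion is unchanged by finitely many linear constraints. For monotone matrices, the only obstruction is a rotation plane.

We have not classified nonnormal operators in infinite dimensions, or constrained problems whose quadratic part has a Lebesgue interval but is not strongly positive.
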